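# Objective functions that guarantee calmness in bilevel programming: a local classification for analytic data

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye and Zhu found two kinds of bilevel programming problems that are automatically partially calm: linear problems and minmax problems. We prove a converse. Suppose that two real analytic objectives on a connected open set give partial calmness under all bounded linear constraints. Then either their gradients in the follower's variable are everywhere linearly dependent, as in a minmax problem, or the follower's gradient lies on a fixed line, as in a linear problem. Near a point where the follower's gradient is nonzero, each alternative is also sufficient. For quadratic objectives we obtain a complete global list.

We then allow any penalty function of the follower's optimality gap, and consider arbitrary constraints, convex constraints, and polyhedral constraints with a continuous right hand side. For analytic objectives, near each point of an open dense part of the set where the follower's gradient is nonzero, each of these classes admits only three possibilities. The linear penalty is always exact; or the square root penalty is always exact and cannot be improved; or no penalty function is exact for the whole class. Explicit conditions on derivatives of order at most three decide which case occurs.

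**Key words:** bilevel programming problem, partial calmness, exact penalization, minmax problem, value function

## 1 Introduction

A leader announces a vector $x\in R^n$, $n\ge1$, and a follower replies with a vector $y\in R^m$. Their costs are $F(x,y)$ and $f(x,y)$. We collect the constraints $x\in X$, $g(x,y)\le0$ in a nonempty compact set $Z$ with sections $Z_x=\{y:(x,y)\in Z\}$. The follower solves

$$(P_x)\qquad \min\ f(x,y)\quad\text{s.t. } y\in Z_x .$$

Let $V(x)$ be the value and $\Sigma_x$ the solution set of $(P_x)$. If ties are resolved in the leader's favour, the leader's problem is

$$\text{BLPP}\qquad \min\ F(x,y)\quad\text{s.t. } (x,y)\in Z,\quad G(x,y):=f(x,y)-V(x)=0 .$$

Throughout, a solution means a global solution.

Ye and Zhu [15] showed that the constraint $G=0$ defeats the standard constraint qualifications. They based their multiplier rule on *partial calmness*, the property that a solution locally minimizes $F+MG$ on $Z$ for some $M$. They verified it for linear problems and for minmax problems, where $F=-f$, and asked for conditions on the original data that imply it.

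Several sufficient conditions are now known. They include uniform weak sharp minima [16], constant rank conditions on the lower level system [1, 12], and linear lower levels with a nonlinear right hand side [13]. Counterexamples show that partial calmness can fail for convex lower levels [4], and even for lower levels that are linear in $y$ [13]. For $n=1$ it holds generically once lower level stationarity conditions are added as constraints [7]. One can also replace $G$ by a fractional power, as in [9] for equilibrium constraints. To our knowledge, it has not been determined for which objectives any of these penalties is automatically exact.

This paper answers that question locally for analytic objectives. Gould and Tolle [2] characterized the constraints that give a multiplier rule for every objective. We reverse the roles and characterize the objectives that give an exact penalty for all constraints in a class.

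It will be shown that, away from critical points of $f(x,\cdot)$, the two examples of [15] are the only ones up to a change of scale: partial calmness under all linear constraints forces $F=\Phi(x,f)$ or $f=\varphi(x,\langle d,y\rangle)$ locally (Theorem 5.1). Near the regular points defined below, we also find all pairs for which *some* penalty function works throughout one of three constraint classes, and show that the square root then works (Theorem 2.2). Besides the familiar strongly convex followers, these pairs include a family whose behaviour is governed by the sign of a third derivative.

## 2 Background and statement of the classification

Unless stated otherwise, $F$ and $f$ are real analytic on an open set $\Omega\subset R^{n+m}$. We write $z=(x,y)$ and identify $e\in R^m$ with $(0,e)$. Subscripts denote directional derivatives, so $f_e=\langle\nabla_yf,e\rangle$. In $\nabla f_e$ and $\nabla^2f_e$, the vector $e$ is held fixed and derivatives are taken in all of $z$. The letters $c,C$ denote positive constants that may change from line to line.

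We consider four classes $\mathcal L\subset\mathcal P\subset\mathcal C\subset\mathcal A$ of nonempty compact sets $Z$.

- $\mathcal L$: $Z$ is a polytope.
- $\mathcal P$: $Z=\{(x,y):x\in X,\ Dy\le q(x)\}$, with $X$ compact, $D$ a constant matrix and $q$ continuous.
- $\mathcal C$: every $Z_x$ is convex.
- $\mathcal A$: $Z$ is arbitrary.

A *modulus* is a continuous nondecreasing function $\rho:[0,\infty)\to[0,\infty)$ with $\rho(0)=0$.

**Definition 2.1** BLPP is *$\rho$-calm* at a solution $z^*$ if, for some $M>0$,
$$F(z)+M\rho(G(z))\ge F(z^*)\qquad\text{for all } z\in Z \text{ near } z^* .$$
The pair $(F,f)$ is *$\rho$-calm for a class on $U$* if this holds at every solution, for every $Z\subset U$ in the class. It is $\rho$-calm for the class *near $z_0$* if this holds on some neighbourhood $U$ of $z_0$.

The constant $M$ may depend on $Z$. The case $\rho(t)=t$ is partial calmness [15, Proposition 4.2]. For a given class and point $z_0$, we say that the pair has

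- *order 1* if the modulus $t$ works near $z_0$;
- *order 1/2* if $\sqrt t$ works, and every modulus that works satisfies $\liminf_{t\downarrow0}\rho(t)/\sqrt t>0$;
- *order 0* if no modulus works.

Our sufficiency proofs give the following stronger property, under which every solution minimizes the penalized function on all of $Z$:
$$\text{for each }(x,y)\in Z\text{ there is }y'\in\Sigma_x\text{ with }F(x,y')\le F(x,y)+M\rho(G(x,y)). \tag{1}$$
They use a classical estimate.

**Theorem 2.1 (Hoffman [5])** *For each matrix $A$ there is $C$ such that $\operatorname{dist}(y,\{y':Ay'\le b\})\le C|(Ay-b)_+|$ for all $y$ and all $b$ for which the set is nonempty.*

Define the following subsets of $R^m$:
$$
\begin{aligned}
T(z)&=\{e:f_e(z)=0\},\\
K(z)&=\{e\in T(z):f_{ee}(z)\le0\},\\
N(z)&=\{e\in T(z):f_{ee'}(z)=0\ \text{ for all } e'\in T(z)\},\\
N_0(z)&=\{e\in N(z):F_e(z)=0\}.
\end{aligned}
$$
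Let $\Pi(z)$ be the orthogonal projection onto $N(z)$, and put $\Pi^\perp=I-\Pi$. Where $\nabla_yf\ne0$, put $\nu=\nabla_yf/|\nabla_yf|$. For $w\in R^{n+m}$ we have
$$\partial_w\nu\in T,\qquad \langle e,\partial_w\nu\rangle=\langle\nabla f_e,w\rangle/|\nabla_yf|\quad(e\in T). \tag{2}$$

**Definition 2.2** A point $z_0$ is *regular* if $\nabla_yf(z_0)\neq0$ and if $\dim N$, $\dim N_0$ and the rank of the derivative of $z\mapsto\Pi(z)$ are constant near $z_0$.

Within $\{\nabla_yf\ne0\}$, the map $\Pi$ is analytic wherever $\dim N$ is locally constant. By semicontinuity of dimensions and ranks, the regular points are open and dense in $\{\nabla_yf\neq0\}$.

Each of the next four conditions is required at all $z$ in some neighbourhood of $z_0$.

**(M)** $F_e(z)=0$ for all $e\in T(z)$.

**(L)** $F_e(z)\nabla f_e(z)=0$ for all $e\in T(z)$.

**(M′)** $F_e(z)=0$ for all $e\in K(z)$.

**(L′)** $F_e(z)\nabla f_e(z)=0$ and $F_e(z)\nabla^2f_e(z)$ is positive semidefinite, for all $e\in K(z)$.

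**Theorem 2.2** *Let $F,f$ be analytic and let $z_0$ be regular. The order of $(F,f)$ near $z_0$ is given by the following table.*

| Class | Order 1 | Order 1/2 | Order 0 |
|---|---|---|---|
| $\mathcal A$ | (M) | never | (M) fails |
| $\mathcal C$ | (M) | (M′) holds, (M) fails | (M′) fails |
| $\mathcal P$ | (L) | (L′) holds, (L) fails | (L′) fails |

The proof is completed in Section 6.

## 3 Level surfaces of the lower level objective

Let $z_0$ be regular. Let $U$ be a small open ball about $z_0$ whose closure lies in a neighbourhood as in Definition 2.2, with $\nabla_yf\ne0$ there. The form $e\mapsto f_{ee}(z)$ on $T(z)$ has constant rank on $U$, hence constant signature. We speak of the *convex case* if it is positive semidefinite. In that case $K=N$ on $U$.

We call $(z+N(z))\cap U$ the *flat* through $z$. The next lemma is a classical fact about hypersurfaces with degenerate Gauss map (cf. [3]). We include the short proof.

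**Lemma 3.1** *The functions $f$ and $\Pi$ are constant on each flat.*

**Proof.** By (2), $e\mapsto\partial_e\nu$ is a self-adjoint operator on $T$ with kernel $N$ and range $T\cap N^\perp$. Thus the derivative of $\Psi=(x,f,\nu)$ has kernel $N$. By the constant rank theorem, the local fibres of $\Psi$ are manifolds tangent to $N$, and the range of $D\Psi$ is constant along each of them. Now
$$T=\nu^\perp,\qquad T\cap N^\perp=\{v:(0,0,v)\in\operatorname{range}D\Psi\}.$$
Hence $N$ is constant along each local fibre, which is therefore an open piece of a flat. Analytic continuation gives the assertion on the whole flat. ■

**Lemma 3.2** *Assume the convex case. Let $z(t)=(x,y'+td)\in U$ for $0\le t\le1$, and put $\delta(t)=|\Pi^\perp(z(t))d|$. With constants depending only on $f$ and $U$:*

(a) $c\,\delta(0)\le\delta(t)\le C\delta(0)$.

(b) *If $f_d(z(0))\ge0$, then $f(z(1))-f(z(0))\ge c\,\delta(0)^2$.*

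(c) *If $f_d(z(0))>0$, then $f(z(t))$ is strictly increasing.*

**Proof.** By Lemma 3.1, the derivative of $\Pi$ vanishes in the directions of $N$. Hence $|\frac{d}{dt}\Pi^\perp(z(t))d|\le C\delta(t)$, and Gronwall's inequality gives (a).

Put $h(t)=f(z(t))$. At $z(t)$ write $d=d_0+d_1+a\nu$, with $d_0\in N$ and $d_1\in T\cap N^\perp$. Then $|a|\le C|h'|$ and $\delta^2=|d_1|^2+a^2$. Since $|d|$ is bounded,
$$h''\ge c|d_1|^2-C|a|\ge c\,\delta(0)^2-C|h'| .$$
If $h'(0)\ge0$, Gronwall's inequality shows that $h'$ cannot become negative. Thus $(e^{Ct}h')'\ge c\,\delta(0)^2$, and integration gives (b) and (c). ■

## 4 Necessary conditions for calmness

One device will be used repeatedly. Suppose $\nabla_yf(\bar z)\neq0$ and $0\ne e\in T(\bar z)$. Complete $e$ to a basis $e,v_2,\dots,v_m$ with $f_{v_i}(\bar z)>0$, and put
$$P_\ell=[0,\ell]v_2+\dots+[0,\ell]v_m .$$
If $Z$ lies close to $\bar z$ and $Z_x=J+P_\ell$ for a segment $J$, then $\Sigma_x\subset J$, because $f$ increases along every $v_i$.

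We begin with linear constraints. Neither analyticity nor regularity is needed here.

**Proposition 4.1** *Let $F,f$ be $C^2$. Suppose $e\in T(\bar z)$ and $F_e(\bar z)\nabla f_e(\bar z)\neq0$. Every neighbourhood of $\bar z$ contains a polytope $Z$ for which there are a solution $z^*$ of BLPP and a vector $w$ such that*
$$z^*+sw\in Z,\qquad \langle\nabla F(z^*),w\rangle<0,\qquad G(z^*+sw)=O(s^2)\quad(s\downarrow0). \tag{3}$$
*Consequently, $\rho$-calmness at $z^*$ requires $\liminf_{t\downarrow0}\rho(t)/\sqrt t>0$. If $\nabla_yf(\bar z)\ne0$, we can also arrange the Slater condition: $(x^*,y)\in\operatorname{int}Z$ for some $y$.*

**Proof.** Property (3) and $\rho$-calmness give $cs\le M\rho(Cs^2)$, which proves the stated consequence. To construct $Z$, scale $e$ so that $F_e(\bar z)=-1$. Put $a=\nabla F(\bar z)$ and $p=\nabla f_e(\bar z)$.

*Step 1: $p$ is not a negative multiple of $a$.* Suppose first that $\nabla_yf(\bar z)\ne0$. Choose $v\in R^m$ with $f_v(\bar z)>0$. Subtracting a multiple of $e$, we may assume $F_v(\bar z)>0$.

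There are $\Lambda\ge0$ and vectors $w_1$, $w_2=w_1+e$ in $R^{n+m}$ such that
$$
\begin{gathered}
\langle a,w_1\rangle>0>\langle a,w_2\rangle,\qquad \langle p,w_1\rangle>0,\qquad \langle p+\Lambda a,v\rangle>0,\\
\langle p,w_1+e/2\rangle+\Lambda\langle a,w_2\rangle>0 .
\end{gathered}\tag{4}
$$
Indeed, take $\langle a,w_1\rangle=3/4$. If $p$ is a positive multiple of $a$, take $\Lambda=0$. If $p$ and $a$ are independent, first take $\Lambda$ large and then $\langle p,w_1\rangle$ large.

The inequalities are strict, so we may assume that the $x$-component $\xi$ of $w_1$ is nonzero. Choose $\zeta\in R^n$ with $\langle\zeta,\xi\rangle=\langle\nabla f(\bar z),w_1\rangle$, and put $b=\nabla f(\bar z)-(\zeta,0)$. Then $\langle b,w_1\rangle=\langle b,w_2\rangle=0$ and $\langle b,v\rangle>0$.

Let $W\subset R^{n+m}$ be a closed cube centred at $v$ on which the linear forms $a$, $b$ and $p+\Lambda a$ are positive. For small $\ell>0$, let $Z$ consist of the points
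$$z=\bar z+\alpha_1w_1+\alpha_2w_2+\beta v',\qquad \alpha_i\ge0,\quad \alpha_1+\alpha_2\le\ell,\quad 0\le\beta\le\ell,\quad v'\in W .$$
This is a polytope, and $\bar z+\ell v/2$ is an interior point.

If such a point has $x=\bar x+s\xi$ with $s\ge0$, then $\alpha_1+\alpha_2\le s+C\beta$. For small $\ell$ it follows that
$$f(z)=f(\bar z)+s\langle\zeta,\xi\rangle+\beta\langle b,v'\rangle+O(s^2+\beta^2)\ge f(\bar z)+s\langle\zeta,\xi\rangle-Cs^2 .$$
Therefore $G(\bar z)=0$ and $G(\bar z+sw_2)=O(s^2)$.

It remains to show that $\bar z$ solves BLPP. Let $z\in Z$ satisfy $F(z)<F(\bar z)$, and put $r=\alpha_1+\alpha_2+\beta>0$. Then $\langle a,z-\bar z\rangle\le o(r)$, which forces $\alpha_2>0$ when $\ell$ is small. The point $z-\alpha_2e$ belongs to $Z$ and has the same $x$. Moreover,
$$
\begin{aligned}
\frac{f(z)-f(z-\alpha_2e)}{\alpha_2}
&=\langle p,z-\bar z-\alpha_2e/2\rangle+o(r)\\
&\ge\langle p,z-\bar z-\alpha_2e/2\rangle+\Lambda\langle a,z-\bar z\rangle-o(r)\ \ge\ cr-o(r)>0 .
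\end{aligned}
$$
Here the coefficients of $\alpha_1,\alpha_2,\beta$ are positive by (4) and the choice of $W$. Hence $G(z)>0$. Thus (3) holds with $z^*=\bar z$ and $w=w_2$.

If $\nabla_yf(\bar z)=0$, omit $v$ and $W$ and use the same argument with $\beta=\Lambda=0$.

*Step 2: $p$ is a negative multiple of $a$.* Then $f_{ee}(\bar z)>0$, and $Z=\bar z+[0,\ell]e$ satisfies (3) with $z^*=\bar z$ and $w=e$.

To obtain the Slater condition, suppose $\nabla_yf(\bar z)\ne0$. We are done if Step 1 applies, for some direction, at points arbitrarily close to $\bar z$. Otherwise, for every $z$ near $\bar z$, we have $\nabla f_{e'}(z)\in R\,\nabla F(z)$ for a nonempty open set of $e'\in T(z)$, and hence for all $e'\in T(z)$. By (2), $\nu$ is then locally a function of $F$. Since $\langle e,\nu\rangle$ has nonzero gradient at $\bar z$, the equation $f_e(z)=0$ is locally equivalent to $F(z)=F(\bar z)$.

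Take $Z=X\times(\bar y+[-\ell,\ell]e+P_\ell)$, with $\ell$ small and $X$ a sufficiently small cube centred at $\bar x$. The follower's solution lies in the relative interior of $\bar y+[-\ell,\ell]e$, so it satisfies $f_e=0$. Thus $F$ is constant on the feasible set of BLPP. Again (3) holds with $z^*=\bar z$ and $w=e$. ■

The next constructions defeat any prescribed modulus. They use a tie between two replies of the follower that is broken very weakly as $x$ moves. Ties broken at higher order also underlie counterexamples in [13].

**Proposition 4.2** *Let $z_0$ be regular. If* (M), (M′) *or* (L′) *fails, then $(F,f)$ has order 0 near $z_0$ for $\mathcal A$, $\mathcal C$ or $\mathcal P$, respectively.*

**Proof.** Fix a modulus $\rho$. The condition is violated at points $\bar z$ arbitrarily close to $z_0$. Each construction below can be carried out in any neighbourhood of $\bar z$. In all cases $F_e(\bar z)\ne0$ for some $e\in T(\bar z)$.

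Choose a $C^\infty$ function $\omega$, zero at $\bar x$ and positive at all other nearby points, such that $\rho(\sqrt{\omega(x)})\le|x-\bar x|^2$ near $\bar x$. A sum of bump functions on overlapping dyadic annuli, with sufficiently small coefficients, will do. For every $C$,
$$\rho(C\omega(x))=o(|x-\bar x|). \tag{5}$$

*Step 1: breaking a tie.* Suppose $y^1,y^2$ are near $\bar y$ and
$$f(\bar x,y^1)=f(\bar x,y^2),\qquad F(\bar x,y^1)<F(\bar x,y^2). \tag{6}$$
Since $\nabla_yF\neq0$, there is an affine map $y^1(x)$ with $y^1(\bar x)=y^1$ such that $F(x,y^1(x))$ has nonzero gradient at $\bar x$. The implicit function theorem gives a smooth $y^2(x)$ with $y^2(\bar x)=y^2$ and
$$f(x,y^2(x))=f(x,y^1(x))-\omega(x).$$
Let $X$ be a small closed ball about $\bar x$. Suppose that
$$\Sigma_x\subset\{y^1(x),y^2(x)\}\subset Z_x\qquad(x\in X). \tag{7}$$
The feasible points of BLPP are then $(\bar x,y^1)$ and the points $(x,y^2(x))$. By (6), $(\bar x,y^1)$ is the solution. Along $(x,y^1(x))$ we have $G=\omega$, while $F$ decreases at first order in some direction. By (5), $\rho$-calmness fails.

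*Step 2: the class $\mathcal A$.* The function $F(\bar x,\cdot)$ is not locally constant on the level surface of $f(\bar x,\cdot)$ through $\bar y$. So points satisfying (6) exist. Let $Z_x$ be the union of the two closed balls of radius $r$ with centres $y^i(x)+r\nu(x,y^i(x))$. On the $i$th ball,
$$\langle\nu(x,y^i(x)),y-y^i(x)\rangle\ge|y-y^i(x)|^2/(2r).$$
For small $r$ the balls are disjoint, and Taylor's formula gives (7).

*Step 3: the classes $\mathcal P$ and $\mathcal C$ outside the convex case.* The directions with $f_{ee}(\bar z)<0$ form a nonempty open subset of $T(\bar z)$. Choose one with $F_e(\bar z)\ne0$. On the line $\bar y+Re$, the function $f(\bar x,\cdot)$ has a nondegenerate maximum at $\bar y$. So there are points $y^1,y^2$ on opposite sides of $\bar y$ that satisfy (6), with $f$ strictly larger between them. For $b=y^2-y^1$ we have $f_b(\bar x,y^1)>0>f_b(\bar x,y^2)$.

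Choose a basis $b_1,\dots,b_m$ with mean $b$ and $|b_i-b|\le\eta$. Let $B$ be the cone it generates, and set
$$Z_x=(y^1(x)+B)\cap(y^2(x)-B).$$
These are parallelotopes with fixed facet normals, so $Z\in\mathcal P$.

Fix small balls about $y^1$ and $y^2$. For small $\eta$ and $X$, all $f_{b_i}$ are positive on the first ball and negative on the second. The set $Z_x$ is close to the segment $[y^1,y^2]$, so its points outside the two balls are not optimal. This proves (7).

*Step 4: the class $\mathcal C$ in the convex case.* Choose $e\in N(\bar z)$ with $F_e(\bar z)>0$. Take $y^1(x)$ as in Step 1, with $y^1=\bar y$. For $x$ in a small closed ball $X$ about $\bar x$, put
$$e(x)=\Pi(x,y^1(x))e-\omega(x)v_2,\qquad Z_x=y^1(x)+[0,\ell]e(x)+P_\ell .$$
We work in a neighbourhood where $F_e>0$ and $\kappa\le f_{v_2}\le2\kappa$ for some $\kappa>0$. By Lemma 3.1,
$$-2\kappa t\,\omega(x)\le f(x,y^1(x)+te(x))-f(x,y^1(x))\le-\kappa t\,\omega(x)\qquad(0\le t\le\ell).$$
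For $x\ne\bar x$, every optimal reply therefore has $t\ge\ell/2$. It gives $F>F(\bar z)$ if $X$ is small enough. For $x=\bar x$ the whole edge is optimal, and the leader prefers $t=0$. So $\bar z$ solves BLPP. Since $G(x,y^1(x))\le2\kappa\ell\,\omega(x)$, $\rho$-calmness fails as in Step 1.

*Step 5: the class $\mathcal P$ in the convex case.* Choose $e\in N(\bar z)$ violating (L′), with its sign chosen so that $F_e(\bar z)<0$. Then $\bar z$ is not a local maximizer of $f_e$. Hence there are $z_j=(x_j,y_j)\to\bar z$ with $f_e(z_j)>0$. After a perturbation, the $x_j$ are distinct and different from $\bar x$.

Let $L$ be a Lipschitz constant of $F$ and $f$ on $U$. Put
$$\varepsilon_j=|z_j-\bar z|,\qquad \sigma_j=\sqrt{\varepsilon_j+\rho(2L\varepsilon_j)} .$$
Fix a small $\ell$, discard finitely many indices, and set $X=\{\bar x\}\cup\{x_j\}$ and
$$Z_{\bar x}=\bar y+[0,\ell]e+P_\ell,\qquad Z_{x_j}=y_j+[0,\ell+\sigma_j]e+P_\ell .$$
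Then $Z\in\mathcal P$. Lemma 3.1 gives $\Sigma_{\bar x}=\bar y+[0,\ell]e$, and Lemma 3.2(c) gives $\Sigma_{x_j}=\{y_j\}$. Hence $z^*=\bar z+\ell e$ solves BLPP.

The points $z_j^+=z_j+(\ell+\sigma_j)e$ tend to $z^*$. Since $f$ is constant on the flat through $\bar z$,
$$G(z_j^+)\le2L\varepsilon_j,\qquad F(z_j^+)\le F(z^*)-c\sigma_j+L\varepsilon_j .$$
Both $\varepsilon_j$ and $\rho(G(z_j^+))$ are at most $\sigma_j^2$, so $\rho$-calmness fails. ■

**Remark 4.1** In Steps 2–4 the optimal $x$ is interior to $X$, and the follower's constraints can be written as $C^\infty$ inequalities satisfying the linear independence condition. If $\rho$ is a power, we may take $\omega=|x-\bar x|^{2k}$ with $k$ large, and the constraints are then analytic. Only Step 5 uses an irregular set $X$ and a merely continuous right hand side.

## 5 The minmax problem and the linear bilevel programming problem

**Theorem 5.1** *Let $F,f$ be analytic on a connected open set $\Omega$.*

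(a) *Suppose $(F,f)$ is partially calm for $\mathcal L$ on $\Omega$. Then either $\nabla_yF$ and $\nabla_yf$ are linearly dependent throughout $\Omega$, or there is $d\in R^m$ with $\nabla_yf\in Rd$ throughout $\Omega$. The conclusion also holds if we assume only $\rho$-calmness, with $\liminf_{t\downarrow0}\rho(t)/\sqrt t=0$, and only at solutions where the Slater condition holds.*

(b) *If $\nabla_yf(z_0)\neq0$, the following are equivalent:*

1. *$(F,f)$ is partially calm for $\mathcal L$ near $z_0$.*
2. *Condition* (L) *holds.*
3. *Near $z_0$, either $F(x,y)=\Phi(x,f(x,y))$ with $\Phi$ analytic, or $f(x,y)=\varphi(x,\langle d,y\rangle)$ with $\varphi(x,t)$ analytic and $\partial_t\varphi>0$.*
4. *$(F,f)$ is partially calm for $\mathcal P$ near $z_0$.*

*The first alternative in 3 is equivalent to* (M) *and gives partial calmness for $\mathcal A$ near $z_0$.*

**Proof.** (a) Suppose the two gradients are independent at some point, and hence on a ball. For $z$ in that ball, the vectors $e\in T(z)$ with $F_e(z)\ne0$ are dense in $T(z)$. By Proposition 4.1, $\nabla f_e(z)=0$ for these $e$, and thus for all $e\in T(z)$. By (2), $\nu$ equals a constant vector $d$ on the ball. For $e\perp d$, the analytic function $f_e$ vanishes on the ball and therefore on $\Omega$.

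(b) Proposition 4.1 gives $1\Rightarrow2$. Under (L), the argument in (a) shows that either (M) holds or $\nu$ is constant near $z_0$. Taking $f$ as one of the local $y$-coordinates shows that (M) is equivalent to $F=\Phi(x,f)$. If $\nu\equiv d$, then $f$ has the second form. Thus $2\Rightarrow3$.

The implication $3\Rightarrow4$ is essentially known [13, 15]. If $F=\Phi(x,f)$, then
$$F(x,y')-F(x,y)\le C\,G(x,y)\qquad(y'\in\Sigma_x)$$
for any $Z$ near $z_0$. In the second alternative, let $v(x)=\min_{Z_x}\langle d,\cdot\rangle$. Then $\Sigma_x=\{y:Dy\le q(x),\ \langle d,y\rangle\le v(x)\}$, and Theorem 2.1 gives
$$\operatorname{dist}(y,\Sigma_x)\le C(\langle d,y\rangle-v(x))\le C\,G(x,y)\qquad(y\in Z_x).$$
In both cases (1) holds with $\rho(t)=t$. Finally, $4\Rightarrow1$ because $\mathcal L\subset\mathcal P$. ■

For quadratic objectives the classification is global and includes the critical points.

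**Theorem 5.2** *Let $F,f$ be polynomials of degree at most two. Then $(F,f)$ is partially calm for $\mathcal L$ on $R^{n+m}$ if and only if, after subtracting functions of $x$ alone, one of the following holds:*

(i) *$f=\langle d,y\rangle$;*

(ii) *$F=\lambda f$ for a real constant $\lambda$;*

(iii) *$f=l(x)\langle d,y\rangle$ and $F=l(x)\langle b,y\rangle$ for one affine function $l$.*

**Proof.** In cases (i) and (ii), property (1) follows as in Theorem 5.1. In case (iii) every reply is optimal if $l(x)=0$. Otherwise Theorem 2.1 gives $|l(x)|\operatorname{dist}(y,\Sigma_x)\le C\,G(x,y)$, which implies (1).

Conversely, $e\mapsto f_e$ and $e\mapsto F_e$ are linear maps into the space of affine functions of $z$. If every $f_e$ is constant, (i) holds. Otherwise $f_e$ is nonconstant for all $e$ outside a proper subspace $E$. For such $e$, Proposition 4.1 shows that $F_e$ vanishes on the hyperplane $\{f_e=0\}$. Thus $F_e=\lambda(e)f_e$.

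Suppose $e\mapsto f_e$ has rank at least two. If $e,e'\notin E$ and $f_e,f_{e'}$ are independent, considering $e+te'\notin E$ with $t\ne0$ gives $\lambda(e)=\lambda(e')$. Any two vectors outside $E$ can be compared in this way through a third. So $\lambda$ is constant, and (ii) holds.

If the rank is one, then $f_e=\langle d,e\rangle l$ and $F_e=\langle b,e\rangle l$ for an affine function $l(z)$, with $d\ne0$. If $\nabla_yl=0$, we obtain (iii). Otherwise symmetry of the Hessians makes both $d$ and $b$ multiples of $\nabla_yl$, which gives (ii). ■

## 6 Sufficient conditions for the square root penalty

Let $z_0$ be regular and let $U$ be as in Section 3. The difficult situation is that the flats turn and $F$ varies along them. The next lemma shows that (L′) then prevents the two players from having opposite preferences along a nearly flat direction.

**Lemma 6.1** *Assume the convex case and* (L′)*. Suppose that $N_0\ne N$ and that $N$ is not constant. After shrinking $U$, the following hold.*

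(a) *$N_0$ is constant on each flat.*

(b) *For $\bar z\in U$, $e\in N(\bar z)$ and $\varepsilon>0$, all $z$ near $\bar z$ satisfy*
$$F_e(z)f_e(z)\ge0,\qquad |\Pi^\perp(z)e|\le\varepsilon|F_e(z)| .$$

**Proof.** *Step 1: consequences of* (L′). The linear form $e\mapsto F_e(z)$ is nonzero on $N(z)$. A linear form whose product with it is nonnegative must be a nonnegative multiple of it. Hence there is an analytic positive semidefinite matrix $Q(z)$ such that
$$\nabla f_e(z)=0,\qquad \nabla^2f_e(z)=F_e(z)Q(z)\qquad(e\in N(z)). \tag{8}$$
In particular, $e\in N(z)$ if and only if $f_e(z)=0$ and $\nabla f_e(z)=0$.

Let $e(z)\in N(z)$ be an analytic vector field. Differentiating these two identities in a direction $w$ gives
$$f_{\partial_we}=0,\qquad \nabla f_{\partial_we}=-F_e\,Qw . \tag{9}$$
Therefore
$$\partial_we\in N\iff F_e\,Qw=0. \tag{10}$$
The derivative $\partial_w\Pi$ is symmetric and maps each of $N$, $N^\perp$ into the other. So (10) gives $\ker D\Pi=\ker Q$. By regularity, $Q$ has constant rank. This rank is positive because $N$ is not constant.

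*Step 2: assertion* (b) *when $F_e(\bar z)\ne0$.* The second inequality follows from continuity. The level set $S$ of $\Pi$ through $\bar z$ is locally a manifold with tangent space $\ker Q(\bar z)$ at $\bar z$. Both $f_e$ and $\nabla f_e$ vanish on $S$. By (8), $F_e(\bar z)\nabla^2f_e$ is positive definite on $(\ker Q(\bar z))^\perp$ at all points near $\bar z$. Each nearby point is the sum of a point of $S$ and a small vector in this subspace. Taylor's formula now gives $F_ef_e\ge0$.

If $N_0$ is constant, the lemma follows, since for $e\in N_0$ the quantities $F_e$, $f_e$ and $\Pi^\perp e$ vanish identically. Assume from now on that $N_0$ is not constant.

*Step 3: the flats depend on one parameter.* For a field $e(z)\in N_0(z)$, (10) gives $\partial_we\in N$ for all $w$. For some such field and some point, the linear form $\alpha(w)=F_{\partial_we}$ is nonzero, since otherwise $N_0$ would be constant. Differentiating $\nabla^2f_{e(z)}(z)=0$ and using (8), we get
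$$\nabla^3f_e(w,w',w'')=-\alpha(w)\langle Qw',w''\rangle .$$
The left side is symmetric in its three arguments, so $\ker\alpha\subset\ker Q$. Thus $Q$ has rank one at that point, and hence on $U$.

By the constant rank theorem, after shrinking $U$, the map $\Pi$ is the composition of an analytic submersion $\theta:U\to R$ with an embedded analytic curve. Moreover $Q=\gamma\,\nabla\theta\nabla\theta^\top$ with $\gamma>0$. Let a prime denote $d/d\theta$. Applying (10) to the fields $\Pi(\cdot)e$ gives
$$N_0=\{e\in N:\Pi'e=0\}.$$
So $N_0$ depends only on $\theta$, which is constant on flats by Lemma 3.1. This proves (a).

*Step 4: assertion* (b) *in the remaining case.* Let $u$ be the unit vector in $N\cap N_0^\perp$ with $F_u>0$. It also depends only on $\theta$. By (9),
$$\nabla f_{\Pi'u}=-\gamma F_u\nabla\theta . \tag{11}$$
Normalize $\theta(\bar z)=0$. For the fixed vector $e\in N(\bar z)$, put $a(\theta)=\langle u,e\rangle$ and $p(\theta)=\Pi^\perp e$. Then
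$$p'=-a\,\Pi'u-\Pi'p,\quad p(0)=0,\qquad F_e=aF_u+F_p,\qquad \nabla f_e=\nabla f_p .$$
If $a\equiv0$, then $p\equiv0$ and $F_e\equiv0$, so (b) holds. Otherwise $a=a_j\theta^j+O(\theta^{j+1})$ with $a_j\ne0$. Using (11), we obtain
$$
\begin{aligned}
p&=-\frac{a_j}{j+1}\,\theta^{j+1}\,\Pi'u+O(\theta^{j+2}),\\
F_e&=a_jF_u\,\theta^j+O(\theta^{j+1}),\\
\nabla f_e&=\frac{a_j\gamma F_u}{j+1}\,\theta^{j+1}\nabla\theta+O(\theta^{j+2}).
\end{aligned}
$$
The first two lines give $|p|\le C|\theta||F_e|$ near $\bar z$. Also $f_e=0$ on $\{\theta=0\}$. Integrating the third line from this hypersurface, along lines parallel to $\nabla\theta(\bar z)$, shows that $f_e$ has the sign of $a_j\theta^{j+2}$. Hence $F_ef_e\ge0$ near $\bar z$. ■

**Proposition 6.2** *Let $z_0$ be regular and $U$ sufficiently small. Under* (M′)*, property* (1) *holds with $\rho(t)=\sqrt t$ for every $Z\subset U$ in $\mathcal C$. Under* (L′)*, it holds for every $Z\subset U$ in $\mathcal P$.*

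**Proof.** Outside the convex case, either condition forces $F_e=0$ on the nonempty open set $\{e\in T:f_{ee}<0\}$. Then (M) holds, and the proof of Theorem 5.1 gives (1) with $\rho(t)=t$. This suffices because $G$ is bounded.

Assume the convex case. Let $(x,y)\in Z$, $y'\in\Sigma_x$, $z'=(x,y')$ and $d=y-y'$. Since $Z_x$ is convex, $f_d(z')\ge0$. In the notation of Lemma 3.2,
$$\delta(t)\le C\delta(0)\le C\sqrt{G(x,y)} . \tag{12}$$

*Case 1: $N_0=N$.* This is condition (M′). We have $|F_d(z(t))|\le C\delta(t)$, and (1) follows by integrating and using (12).

In the remaining cases we assume (L′), $N_0\neq N$ and $Z\in\mathcal P$.

*Case 2: $N$ is constant.* We use Hoffman's estimate as Luo and Tseng do in [10]. By Lemma 3.1,
$$y'\in\{y'':Dy''\le q(x),\ \Pi^\perp y''=\Pi^\perp y'\}\subset\Sigma_x .$$
Theorem 2.1 and (12) give $\operatorname{dist}(y,\Sigma_x)\le C\sqrt{G(x,y)}$. This implies (1) for any Lipschitz $F$.

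*Case 3: $N$ is not constant.* Choose $y'$ to minimize $F(x,\cdot)$ on $\Sigma_x$. Let $\Gamma$ be the tangent cone to $Z_x$ at $y'$. We claim that, with $C$ independent of $x$,
$$F_d(z')\ge-C|\Pi^\perp(z')d|\qquad(d\in\Gamma). \tag{13}$$
Only finitely many cones $\Gamma$ occur, because $D$ is fixed. Since $Z$ is compact, it suffices to prove (13) for one cone $\Gamma$ and for those $z'$ with this tangent cone that lie near a given $\bar z\in Z$.

Let $e_1,\dots,e_k$ generate the polyhedral cone $\Gamma\cap N(\bar z)$. Then $F_{e_i}(z')\ge0$ for $z'$ near $\bar z$. Otherwise a short step from $y'$ along $e_i$ would remain in $Z_x$ and decrease $F$. By Lemma 6.1(b) it would not increase $f$, contrary to the choice of $y'$.

By Theorem 2.1, each $d\in\Gamma$ can be written as
$$d=\sum_i\lambda_ie_i+r,\qquad \lambda_i\ge0,\qquad |r|\le C_0|\Pi^\perp(\bar z)d|=C_0|\Pi^\perp(\bar z)r| .$$
For $z'$ near $\bar z$, continuity of $\Pi$ and Lemma 6.1(b) give
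$$|r|\le2C_0|\Pi^\perp(z')r|\le2C_0|\Pi^\perp(z')d|+2C_0\varepsilon\sum_i\lambda_iF_{e_i}(z').$$
If $L$ bounds $|\nabla F|$, then $F_d(z')\ge\sum_i\lambda_iF_{e_i}(z')-L|r|$. Taking $\varepsilon=1/(2C_0L)$ proves (13).

Return to $d=y-y'$. Let $u(z)$ be the unit vector in $N\cap N_0^\perp$ with $F_u>0$, and put $a(t)=\langle u(z(t)),d\rangle$. Then
$$F_d(z(t))=F_u\,a(t)+O(\delta(t)),$$
where $F_u$ lies between two positive constants. By (13), $a(0)\ge-C\delta(0)$. By Lemmas 3.1 and 6.1(a), $u$ is constant on flats, so $|a'(t)|\le C\delta(t)$. Hence $F_d(z(t))\ge-C\delta(0)$ on $[0,1]$. Integration and (12) give (1). ■

**Proof of Theorem 2.2.** The column for order 1 follows from Theorem 5.1, and the column for order 0 from Proposition 4.2. In the middle column the square root works by Proposition 6.2. If (L) fails, Proposition 4.1 shows that it cannot be improved.

It remains to check that (L) fails when (M′) holds and (M) fails. If (L) held without (M), Theorem 5.1 would give $f=\varphi(x,\langle d,y\rangle)$. Then $K=T$, and (M′) would coincide with (M), a contradiction. ■

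The classification also determines the error of the ordinary penalty $F+MG$, which is used in first order methods [6, 8, 14]. When BLPP has a solution $z^*$, put
$$E(M)=F(z^*)-\inf_Z(F+MG).$$

**Corollary 6.3** *Fix a regular point and one of the classes $\mathcal P,\mathcal C,\mathcal A$. Consider sets $Z$ in that class, in a sufficiently small neighbourhood of the point, for which BLPP has a solution.*

(a) *In order 1, $E(M)=0$ for all large $M$.*

(b) *In order 1/2, $E(M)=O(1/M)$, and for some polytope $E(M)\ge c/M$ for all large $M$.*

(c) *In order 0, for every positive nonincreasing function $\epsilon(M)\to0$, there is $Z$ such that $E(M)$ is not $O(\epsilon(M))$.*

**Proof.** Property (1) gives (a). Together with $Mt-C\sqrt t\ge-C^2/(4M)$, it gives the upper bound in (b). The lower bound follows from (3), with $s$ a small multiple of $1/M$.

For (c), take $Z$ from Proposition 4.2 for the modulus $\rho(t)=\inf_{M\ge1}(\epsilon(M)+Mt)$. If $E=O(\epsilon)$, then $E(M)\le C\epsilon(M)$ for all $M\ge1$ and some $C\geq1$. This gives $F+C\rho(G)\ge F(z^*)$ on $Z$, a contradiction. ■

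## 7 Illustrative examples

Here $n=1$, and every point of the stated domain is regular.

**Example 7.1** Let $f=y_2+xy_1$ and $F=y_1$ on $R\times R^2$. The space $T=K$ is spanned by $e=(1,-x)$, and $F_e\nabla f_e\ne0$. Although both objectives are linear in $y$, partial calmness fails for some linear constraints satisfying the Slater condition. The order for $\mathcal P$ is 0.

**Example 7.2** Let $f=y_3+(y_1-xy_2)^2$ and $F=y_1-xy_2$ on $R\times R^3$. The space $K=N$ is spanned by $(x,1,0)$. Condition (M′) holds, while (M) and (L) fail. The order is 1/2 for $\mathcal P$ and $\mathcal C$, and 0 for $\mathcal A$.

**Example 7.3** Let $r=\sqrt{y_1^2+y_2^2}$ and $f=r-y_3$ on $\{r>0\}$. The space $K=N$ is spanned by $e=(y_1/r,y_2/r,1)$. With $e$ held fixed, $f_e=\cos\vartheta-1$, where $\vartheta$ is the angle between $(y_1,y_2)$ and $(e_1,e_2)$. Thus, at the base point, $\nabla f_e=0$ and $\nabla^2f_e$ is nonzero and negative semidefinite.

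For $F=-y_3$, condition (L′) holds, while (L) and (M′) fail. The order is 1/2 for $\mathcal P$ and 0 for $\mathcal C$. For $F=y_3$, condition (L′) fails, and the order is 0 even for $\mathcal P$. So the square root penalty for $F=-y_3$ cannot be explained by an error bound for the lower level alone, since such a bound would apply to both signs of $F$.

## 8 Conclusion and future research

For analytic objectives and away from the follower's critical points, the linear and minmax problems of [15], up to a change of scale, exhaust the pairs that are locally partially calm under all linear constraints. A sufficient condition for partial calmness that covers any other such pair must therefore use information about the particular constraints or solution. Near regular points, Theorem 2.2 describes what any other penalty function can achieve for the classes $\mathcal P$, $\mathcal C$ and $\mathcal A$.

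Two questions remain open. First, apart from Theorems 5.1 and 5.2, we have not classified nonregular points. Other exponents are needed there, as $f=y^4$, $F=y$ shows. Second, for jointly linear constraints we have characterized order 1 and excluded every exponent strictly between 1/2 and 1, but we have not determined when the square root suffices. Step 5 of Proposition 4.2 does not apply to that class.

## References

[1] E.M. Bednarczuk, L.I. Minchenko and K.E. Rutkowski, "On Lipschitz-like continuity of a class of set-valued mappings", arXiv:1905.08173.

[2] F.J. Gould and J.W. Tolle, "A necessary and sufficient qualification for constrained optimization", *SIAM J. Appl. Math.*, **20**(1971), 164–172.

[3] P. Hartman and L. Nirenberg, "On spherical image maps whose Jacobians do not change sign", *Amer. J. Math.*, **81**(1959), 901–920.

[4] R. Henrion and T. Surowiec, "On calmness conditions in convex bilevel programming", *Applicable Analysis*, **90**(2011), 951–970.

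[5] A.J. Hoffman, "On approximate solutions of systems of linear inequalities", *J. Res. Nat. Bur. Standards*, **49**(1952), 263–265.

[6] J. Kwon, D. Kwon, S. Wright and R. Nowak, "On penalty methods for nonconvex bilevel optimization and first-order stochastic approximation", arXiv:2309.01753.

[7] R. Ke, W. Yao, J.J. Ye and J. Zhang, "Generic property of the partial calmness condition for bilevel programming problems", *SIAM J. Optim.*, **32**(2022), 604–634.

[8] Z. Lu and S. Mei, "First-order penalty methods for bilevel optimization", arXiv:2301.01716.

[9] Z.-Q. Luo, J.-S. Pang, D. Ralph and S.-Q. Wu, "Exact penalization and stationarity conditions of mathematical programs with equilibrium constraints", *Math. Programming*, **75**(1996), 19–76. See also [11].

[10] Z.-Q. Luo and P. Tseng, "On the linear convergence of descent methods for convex essentially smooth minimization", *SIAM J. Control Optim.*, **30**(1992), 408–425.

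[11] Z.-Q. Luo, J.-S. Pang and D. Ralph, *Mathematical Programs with Equilibrium Constraints*, (Cambridge University Press, 1996).

[12] P. Mehlitz and L.I. Minchenko, "R-regularity of set-valued mappings under the relaxed constant positive linear dependence constraint qualification with applications to parametric and bilevel optimization", arXiv:2005.06768.

[13] P. Mehlitz, L.I. Minchenko and A.B. Zemkoho, "A note on partial calmness for bilevel optimization problems with linearly structured lower level", *Optim. Lett.*, **15**(2021), 1277–1291.

[14] H. Shen, Q. Xiao and T. Chen, "On penalty-based bilevel gradient descent method", arXiv:2302.05185.

[15] J.J. Ye and D.L. Zhu, "Optimality conditions for bilevel programming problems", Report DMS-618-IR, University of Victoria (1992, revised 1993); *Optimization*, **33**(1995), 9–27. Numbering follows the report.

[16] J.J. Ye, D.L. Zhu and Q.J. Zhu, "Exact penalization and necessary optimality conditions for generalized bilevel programming problems", *SIAM J. Optim.*, **7**(1997), 481–507.
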